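# Projection Learning from Partially Observed Functions: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based projection learning predicts a function through its coefficients on a dictionary of $d$ atoms. For $n$ training functions, each seen at $m$ random locations, Bouche et al. (2021) bound the excess risk by a quantity of order $\sqrt{d/n}+\sqrt{dn}/m^2$. We replace this by $\sqrt{(1+d/m)/n}$ for every $m\ge1$ and prove a matching lower bound. We then find the leading constant. For every dictionary and every $m$, in the worst case over a class of kernels that contains the separable ones, the minimax risk is asymptotic to $\frac{LR}{2}\sqrt{\kappa V_m/n}$. Here $L,R,\kappa$ bound the outputs, the target and the kernel, and $V_m$ is the smallest worst-case second moment of an unbiased quadrature rule for the dictionary. Ridge regression attains this risk once its Monte Carlo step is replaced by an optimal rule. With a Fourier dictionary, $11d$ locations per function give the same asymptotic minimax risk as full observation. With a Haar dictionary, no finite number does.

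## 1 INTRODUCTION

Curves recorded in medicine, acoustics or climatology are known only through finitely many measurements. When such curves are the outputs of a regression problem, two sample sizes matter: the number $n$ of curves and the number $m$ of measurements on each. One would like to know how much accuracy is lost because $m$ is finite, and which estimator loses the least.

Bouche et al. (2021) study this setting for kernel-based projection learning (KPL), in which a vector-valued reproducing kernel Hilbert space (vv-RKHS) predicts coefficients on $d$ atoms. With the other constants fixed, their Propositions 5.1 and 5.2 bound the excess risk, with probability $1-\eta$, by quantities of order
$$\sqrt{\frac dn}\,\log\frac1\eta\qquad\text{and}\qquad\Big(\sqrt{\frac dn}+\frac{\sqrt{dn}}{m^2}\Big)\log\frac1\eta, \tag{1}$$
for fully and partially observed outputs respectively. The second bound vanishes only if $m\gg n^{1/4}$, and it needs $m\gtrsim\sqrt n$ to reach the rate $n^{-1/2}$. They give no lower bound and leave the role of $d$ open. Optimal rates have since been obtained for fully observed Hilbert-valued outputs (Li et al., 2024; Meunier et al., 2024) and for several models of discretely observed curves (Kassi and Patilea, 2025; Yan and Yao, 2026). Section 6 compares these results with ours.

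We show that the effect of partial observation is captured by one number, defined by a problem of numerical integration. A good integration rule yields a good learner. By duality, an obstruction to integration yields a least favourable distribution for learning.

**Contributions.** Our main result, Proposition 5.3, gives the minimax risk with its exact constant for every dictionary and every $m$. To our knowledge, no such constant was known for this problem. We also improve (1) for the original estimator (Propositions 5.1 and 5.2), and show that this estimator can miss the optimal constant (Proposition 5.4). The new order is optimal uniformly in $n$, $m$ and $d$ (Proposition 5.5), and the same number $V_m$ governs fast rates (Proposition 5.6). Finally, among bounded orthonormal dictionaries spanning the constants, we characterize those for which finitely many locations are as good as full observation (Proposition 3.2).

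**Notations and context.** The domain $\Theta$ is a compact subset of a Euclidean space, with Lebesgue measure one. We write $\mathcal Y$ for the measurable functions $\Theta\to[-1,1]$, and call those with values in $\{\pm1\}$ *sign functions*. The vector $\vartheta=(\vartheta_1,\dots,\vartheta_m)$ has independent uniform entries in $\Theta$, and $y(\vartheta):=(y(\vartheta_p))_{p\le m}$. The adjoint of $A$ is $A^\#$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

## 2 PROJECTION LEARNING

### 2.1 Functional output regression

Let $(X,Y)$ have law $\rho$ on $\mathcal X\times\mathsf L^2(\Theta)$, where $\mathcal X$ is a separable metric space and $Y$ is taken jointly measurable. Let $(x_i,y_i)_{i\le n}$ be independent copies. The learner receives $(x_i,\theta_i,y_i(\theta_i))_{i\le n}$, where the $\theta_i$ are independent copies of $\vartheta$, independent of the pairs. By convention, $m=\infty$ means that the $y_i$ are fully observed.

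### 2.2 Projection operator

A dictionary is any nonzero $\phi=(\phi_l)_{l\le d}\in\mathsf L^2(\Theta)^d$. Its atoms need not be linearly independent. Set
$$\Phi u:=\sum_lu_l\phi_l,\qquad \Phi^\#y=\int_\Theta y(\theta)\phi(\theta)\,d\theta,\qquad G:=\Phi^\#\Phi .$$
The risk of $h:\mathcal X\to\mathbb R^d$ is $\mathcal R(h):=\mathbb E\|Y-\Phi h(X)\|^2_{\mathsf L^2}$. Three constants of the dictionary will appear:
$$C_\phi^2:=\|G\|,\qquad D_\phi:=\operatorname{tr}G,\qquad \gamma_\phi:=\sup_{y\in\mathcal Y}\|\Phi^\#y\|=\max_{\|u\|=1}\|\Phi u\|_{\mathsf L^1}\le C_\phi .$$
For atoms of unit norm, $D_\phi=d$. The supremum is attained by a sign function $y_\phi$, namely the sign of $\Phi u$ at a maximizing $u$.

## 3 DICTIONARIES AND QUADRATURE

### 3.1 General dictionaries

**Definition 3.1 (Quadrature constant).** A *rule* is a measurable map $\psi:\Theta^m\times[-1,1]^m\to\mathbb R^d$. Write $\psi[y]:=\psi(\vartheta,y(\vartheta))$. The rule is *unbiased* if $\mathbb E\psi[y]=\Phi^\#y$ for all $y\in\mathcal Y$. Its cost and the quadrature constant of $\phi$ are
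$$V(\psi):=\sup_{y\in\mathcal Y}\mathbb E\|\psi[y]\|^2,\qquad V_m:=\inf_{\psi\text{ unbiased}}V(\psi).$$
For $m=\infty$ we use the exact rule $\psi[y]=\Phi^\#y$ and set $V_\infty:=\gamma_\phi^2$.

Rules may be nonlinear. The simplest unbiased one is the Monte Carlo rule $\psi_{\rm MC}[y]:=\frac1m\sum_py(\vartheta_p)\phi(\vartheta_p)$.

**Proposition 3.1.** *The infimum defining $V_m$ is attained, and*
$$\max\Big(\gamma_\phi^2,\frac{D_\phi}m\Big)\le V_m\le V(\psi_{\rm MC})=\Big(1-\frac1m\Big)\gamma_\phi^2+\frac{D_\phi}m .$$

### 3.2 Orthonormal dictionaries

The bounds above differ by a factor of at most two. Within that range, dictionaries of the same size behave differently.

**Proposition 3.2.** *Let $\phi$ be orthonormal with $1\in\operatorname{Span}(\phi)$, so that $V_\infty=1$.*

1. *If $\operatorname{Span}(\phi)$ consists of the step functions on a partition with cell measures $p_1,\dots,p_d$, then*
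$$V_m=\sum_{j=1}^d\frac{p_j}{1-(1-p_j)^m}.$$
*In particular, $V_m=(1-(1-1/d)^m)^{-1}$ for the Haar dictionary with $d$ a power of two.*
2. *For the Fourier dictionary on $[0,1]$ with frequencies up to $F\ge1$, so that $d=2F+1$, we have $V_m=1$ if $m\ge11d$, and $V_m>1$ if $m<d$.*
3. *If the atoms are bounded, then $V_m=1$ for some finite $m$ if and only if the only sign functions in $\operatorname{Span}(\phi)$ are the constants $\pm1$.*

*Remark.* The condition in item 3 holds whenever the atoms are continuous on an interval.

Both propositions are proved in Section A of the Supplement, with explicit optimal rules for item 1 and for item 2 when $m\ge11d$.

## 4 VV-RKHS INSTANTIATION

Let $K$ be a kernel with values in $\mathbb R^{d\times d}$ and let $\mathcal H_K$ be its vv-RKHS, so that $h(x)=K_x^\#h$. Put $T_x:=K_xGK_x^\#$. Let $L$ bound the outputs.

**Definition 4.1 (Quadrature ridge estimator).** For a rule $\psi$ and $\lambda>0$, let $\nu_i:=L\,\psi(\theta_i,y_i(\theta_i)/L)$ and
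$$\widehat h^\lambda_\psi:=\Big(\sum_{i=1}^nT_{x_i}+n\lambda I\Big)^{-1}\sum_{i=1}^nK_{x_i}\nu_i .$$

Equivalently, $\widehat h^\lambda_\psi=\sum_jK_{x_j}\alpha_j$, where $((I\otimes G)\mathbf K+n\lambda I)\operatorname{vec}(\alpha)=\operatorname{vec}(\nu)$ and $\mathbf K$ is the block kernel matrix. The choice $\psi=\psi_{\rm MC}$ gives the plug-in ridge estimator of Bouche et al., which we denote by $\widehat h^\lambda_{\rm MC}$. Changing the rule changes only the right-hand side of the system, so their fast solvers still apply.

**Definition 4.2 (Stable kernel).** $K$ is *stable* if $x\mapsto Gh(x)$ belongs to $\mathcal H_K$ for every $h\in\mathcal H_K$.

*Remark.* If $\phi$ is orthonormal, every kernel is stable. For any dictionary, the separable kernels $K=k\mathsf B$ with $\mathsf B$ positive definite are stable, because $\mathcal H_K=\mathcal H_k^d$ as a set. This covers all the kernels with which Bouche et al. implement KPL.

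## 5 THEORETICAL ANALYSIS

We keep three assumptions of Bouche et al., with $\kappa,R,L>0$, and drop their Riesz condition. Bounded atoms are needed only where stated. The proofs are in Section C of the Supplement.

**Assumption 5.1.** $K$ is continuous and $\sup_x\|K(x,x)\|\le\kappa$.

**Assumption 5.2.** $\mathcal R$ has a minimizer $h_*$ over $\mathcal H_K$ with $\|h_*\|_{\mathcal H_K}\le R$.

**Assumption 5.3.** Almost surely, $|Y|\le L$ almost everywhere on $\Theta$.

*Remark.* The curves need not be smooth, and $\mathbb E[Y|X]$ need not equal $\Phi h_*(X)$.

Write $\mathcal E(h):=\mathcal R(h)-\mathcal R(h_*)$. The minimax risk is
$$\mathcal M_{n,m}(K):=\inf_{\widehat h}\sup_\rho\mathbb E\,\mathcal E(\widehat h),$$
where $\widehat h$ ranges over all estimators with values in $\mathcal H_K$, and $\rho$ over all laws satisfying Assumptions 5.2 and 5.3.

### 5.1 Finite sample upper bounds

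Let $W_m:=C_\phi^2+D_\phi/m$.

**Proposition 5.1.** *Suppose that either*

- *$K$ is stable, $\psi$ is unbiased and $V:=V(\psi)<\infty$; or*
- *$K$ is arbitrary, $\psi=\psi_{\rm MC}$ and $V:=W_m$.*

*Take $\lambda=\frac LR\sqrt{\kappa V/n}$ and set $\tau:=\kappa C_\phi^2/(n\lambda)$. Then for all $n$ and $m$,*
$$\mathbb E\,\mathcal E(\widehat h^\lambda_\psi)\le\big(1+\sqrt{2\tau}+\tau\big)^2\,\frac{LR}2\sqrt{\frac{\kappa V}n}.$$

Since $\tau=O(n^{-1/2})$, the first factor tends to one. The next result is the direct counterpart of (1).

**Proposition 5.2.** *Suppose $|\phi_l|\le M$ for all $l$. Let $0<\eta<1$, $t:=\log(5/\eta)$ and*
$$\lambda=\frac{2L}R\sqrt{\frac{\kappa W_mt}n}+\frac{2L\sqrt\kappa\,t}{Rn}\Big(C_\phi+\frac{M\sqrt d}m\Big)+\frac{20\kappa C_\phi^2}n\big(t+\log(dn)\big).$$
*Then $\mathcal E(\widehat h^\lambda_{\rm MC})\le8\lambda R^2$ with probability at least $1-\eta$.*

For atoms of unit norm, the leading term is $16LR\sqrt{\kappa(C_\phi^2+d/m)t/n}$. The plug-in estimator thus has the rate $n^{-1/2}$ already for $m=1$.

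*Remark.* Proposition 5.1 also lets the dictionary grow. Suppose that the atoms have unit norm, that $L,R,\kappa,C_\phi$ are fixed, and that $\mathcal R(h_*)$ exceeds the Bayes risk by $O(d^{-2a})$. Taking $d\asymp(nm)^{1/(4a+1)}$ gives a total expected excess of $O(n^{-1/2}+(nm)^{-2a/(4a+1)})$.

### 5.2 Exact minimax risk

Call a continuous scalar kernel $k$ with $k(x,x)\le\kappa$ *localizing* if, for all $N$ and $\delta>0$, some $N$ points have a Gram matrix $\succeq(1-\delta)\kappa I$. Gaussian and Laplace kernels of height $\kappa$ on $\mathbb R^p$ are localizing. So is the Kronecker kernel $\kappa\mathbf 1\{x=x'\}$ on $\mathbb N^*$.

**Proposition 5.3 (Main result).** *For every dictionary and every $m\in\mathbb N^*\cup\{\infty\}$, as $n\to\infty$,*
$$\sup_K\mathcal M_{n,m}(K)\sim\frac{LR}2\sqrt{\frac{\kappa V_m}n},$$
*where the supremum is over all input spaces and all stable kernels satisfying Assumption 5.1. The quadrature ridge estimator with an optimal rule attains this risk.*

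*The equivalence also holds for a single kernel that does not depend on $n$ or $m$. If $\phi$ is orthonormal, it holds for $K=kI$ with any localizing $k$.*

Partial observation therefore multiplies the asymptotic minimax risk by exactly $\sqrt{V_m/V_\infty}$. By Proposition 3.2, this factor equals one for the Fourier dictionary when $m\ge11d$. For the Haar dictionary with $d\ge2$, it exceeds one for every finite $m$.

**Proposition 5.4.** *Let $\phi$ be orthonormal and $K=kI$ with $k$ the Kronecker kernel. Then*
$$\inf_{\lambda>0}\sup_\rho\mathbb E\,\mathcal E(\widehat h^\lambda_{\rm MC})\sim\frac{LR}2\sqrt{\frac{\kappa V(\psi_{\rm MC})}n}.$$

The plug-in estimator is thus asymptotically within a factor $\sqrt2$ of minimax, but in general no deterministic choice of $\lambda$ makes it minimax. For example, $V(\psi_{\rm MC})=1+(d-1)/m>V_m$ for the Fourier dictionary with $m\ge11d$.

### 5.3 Large dictionaries and fast rates

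The next result has no asymptotics, so $d$ and $m$ may depend on $n$.

**Proposition 5.5.** *Let $\phi$ be orthonormal with $\sup_\theta\|\phi(\theta)\|^2\le Bd$, and let $K=kI$ with $k$ localizing. For a universal $c>0$ and all $n,m,d,L,R,\kappa$,*
$$\frac cB\,\Gamma\le\mathcal M_{n,m}(K)\le6\,\Gamma,\qquad\Gamma:=\min\Big\{L^2,\ \kappa R^2,\ LR\sqrt{\frac\kappa n\Big(1+\frac dm\Big)}\Big\}.$$

One can take $B=1$ for the Fourier and Haar dictionaries.

Faster rates are possible when the input law is fixed and the kernel eigenvalues decay. The same constant $V_m$ governs them.

**Proposition 5.6.** *Let $\phi$ be orthonormal and fix the law $\rho_X$ of $X$. Let $(e_j)_{j\ge1}$ be continuous, uniformly bounded and orthonormal in $\mathsf L^2(\rho_X)$. Let $K(x,x')=\sum_jj^{-2s}e_j(x)e_j(x')I$ with $s>1/2$. For every $m$, the minimax risk over laws with marginal $\rho_X$ is asymptotic to*
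$$\big((2s+1)R^2\big)^{\frac1{2s+1}}\Big(\frac s{s+1}\cdot\frac{L^2V_m}n\Big)^{\frac{2s}{2s+1}}.$$

## 6 RELATED WORKS

**Vector-valued ridge regression.** Caponnetto and De Vito (2007) obtain optimal rates for trace-class kernels. For separable kernels, Ciliberto et al. (2016), Li et al. (2024) and Meunier et al. (2024) give rates that do not depend on the output dimension. Removing $d$ from the fully observed bound is therefore not new in that case. For orthonormal dictionaries, such upper bounds can also be applied to the Monte Carlo coefficients, which gives rates in $n$ for fixed $m$. They do not show whether another use of the measurements does better. In particular, the lower bound of Li et al. comes from a reduction to scalar outputs and does not involve $m$.

**Discretely observed curves.** Transitions from sparse to dense sampling are known for mean estimation (Cai and Yuan, 2011) and for linear models (Reimherr et al., 2019; Yan and Yao, 2026). These results give orders of magnitude over smoothness classes. Our model is different: it compares with a fixed dictionary, assumes only bounded curves, and allows us to find the leading constant.

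**Quadrature.** Our rule for step functions uses the weights of Horvitz and Thompson (1952), and its optimality proof is in the spirit of Godambe and Joshi (1965). Our Fourier rule is a nearest-neighbour control variate (Blanchet et al., 2023; Leluc et al., 2023). Kassi and Patilea (2025) and Patilea and Saidi (2026) use such rules to estimate the mean of random functions. What we add is its exact optimality over all bounded functions.

**Proof techniques.** Proposition 5.1 adapts the leave-one-out arguments of Zhang (2003) and Mourtada and Rosasco (2022). The form of the constant in Proposition 5.6 is due to Pinsker (1980), and its derivation through the van Trees inequality follows Belitser and Levit (1995). Representing an efficient unbiased statistic as a conditional expectation of a latent score is classical in semiparametric theory (van der Vaart, 1991). We combine this representation with a minimax theorem over the law of the curve.

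## 7 CONCLUSION

The statistical price of partial observation in KPL is determined by the quadrature constant $V_m$. An optimal rule makes ridge regression asymptotically minimax without changing its system matrix. Two questions remain open. For kernels that are not stable, we bound the risk but do not identify the exact constant. We also do not know the exact threshold, between $d$ and $11d$, at which $V_m$ reaches one for the Fourier dictionary.

# SUPPLEMENTARY MATERIAL

Section A studies the quadrature constant and its dual description. Section B collects three known inequalities and derives a general lower bound. Section C proves the results of Section 5.

## A PROOFS FOR SECTION 3

### A.1 Reduction to sign functions

Let $m<\infty$. Partition $\Theta$ by the dyadic cubes of side $2^{-q}$, and let $\mathcal S_q$ be the finite set of sign functions that are constant on the cells. These sets increase with $q$.

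For $y\in\mathcal Y$, let $y_q$ be the function of cell averages of $y$, set to zero on null cells. Let $S_q^y\in\mathcal S_q$ be random, with independent values on the cells and mean $y_q$. For almost every $\theta\in\Theta^m$, the points $\theta_p$ eventually lie in distinct cells, and $y_q(\theta_p)\to y(\theta_p)$ by martingale convergence. Hence, for $\epsilon\in\{\pm1\}^m$,
$$\mathbb P\big(S_q^y(\theta)=\epsilon\big)\longrightarrow\prod_{p=1}^m\frac{1+\epsilon_py(\theta_p)}2. \tag{2}$$

Let $\mathbb L:=\mathsf L^2(\Theta^m\times\{\pm1\}^m;\mathbb R^d)$, for the uniform probability measure. For a sign function $y$ we have $\mathbb E\|\psi[y]\|^2\le2^m\|\psi\|_{\mathbb L}^2$. Thus $\psi\mapsto\psi[y]$ is a bounded linear map on $\mathbb L$.

**Lemma A.1.** *Let $\psi\in\mathbb L$ satisfy $\mathbb E\psi[y]=\Phi^\#y$ and $\mathbb E\|\psi[y]\|^2\le v$ for all $y\in\bigcup_q\mathcal S_q$. Then*
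$$\bar\psi(\theta,z):=\sum_\epsilon\psi(\theta,\epsilon)\prod_p\frac{1+\epsilon_pz_p}2$$
*is an unbiased rule with $V(\bar\psi)\le v$.*

*Proof.* Let $y\in\mathcal Y$ and draw $S_q^y$ independently of $\vartheta$. By (2) and dominated convergence,
$$\mathbb E\bar\psi[y]=\lim_q\mathbb E\psi[S_q^y]=\lim_q\Phi^\#y_q=\Phi^\#y.$$
Jensen's inequality and the same argument give $\mathbb E\|\bar\psi[y]\|^2\le\lim_q\mathbb E\|\psi[S_q^y]\|^2\le v$. ∎

If a rule is linear in the observed values, then $\bar\psi=\psi$.

### A.2 Duality

**Lemma A.2.** *There is $\psi\in\mathbb L$ with $\|\psi\|^2_{\mathbb L}\le V_m$ such that $\bar\psi$ is unbiased and has cost $V_m$.*

*Moreover, for every $\delta>0$ there are a random sign function $S$ with finitely many values and an $\mathbb R^d$-valued map $g$ with the following property. With $O:=(\vartheta,S(\vartheta))$, $w:=\mathbb E[g(S)\mid O]$ and $\Sigma:=\mathbb E[ww^{\mathsf T}]$,*
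$$\mathbb E\,\Phi^\#S=0,\qquad\mathbb E\,g(S)=0,\qquad\mathbb E\big[(\Phi^\#S)\,g(S)^{\mathsf T}\big]=\Sigma,\qquad\operatorname{tr}\Sigma\ge V_m-\delta. \tag{3}$$

*Proof.* Let $\mathcal U_q$ be the set of $\psi\in\mathbb L$ that are unbiased on $\mathcal S_q$. It is closed, affine and contains $\psi_{\rm MC}$. Put
$$v_q:=\inf_{\psi\in\mathcal U_q}\max_{y\in\mathcal S_q}\mathbb E\|\psi[y]\|^2 .$$
This sequence is nondecreasing. Call its limit $v$.

*Step 1: $v=V_m$.* Given $\psi$, set it to zero at every $(\theta,\epsilon)$ that is not of the form $(\theta,y(\theta))$ with $y\in\mathcal S_q$. This does not change $\psi[y]$ for $y\in\mathcal S_q$. When $y$ is uniform on $\mathcal S_q$, each remaining $\epsilon$ has probability at least $2^{-m}$ given $\theta$. The modified function therefore satisfies
$$\|\psi\|_{\mathbb L}^2\le\max_{y\in\mathcal S_q}\mathbb E\|\psi[y]\|^2 .$$

Modifying an unbiased rule of finite cost in this way gives an element of $\mathcal U_q$, so $v\le V_m$. The modification also provides $\psi_q\in\mathcal U_q$ for which both sides of the last display are at most $v+1/q$. A subsequence converges weakly to some $\psi$ with $\|\psi\|^2_{\mathbb L}\le v$. By weak continuity of the means and weak lower semicontinuity of the second moments, $\psi$ satisfies the hypotheses of Lemma A.1. Hence $V_m\le V(\bar\psi)\le v$, which proves the first claim.

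*Step 2: a hard law.* Fix $q$ with $v_q>V_m-\delta$. For a probability $\pi$ on $\mathcal S_q$, let
$$J(\pi):=\inf_{\psi\in\mathcal U_q}\sum_y\pi(y)\,\mathbb E\|\psi[y]\|^2 .$$
The sum is convex and continuous in $\psi$, and affine in $\pi$, which ranges over a compact simplex. The minimax theorem of Sion (1958) gives $\sup_\pi J(\pi)=v_q$.

The function $J$ is concave and nonnegative. It is invariant under $y\mapsto-y$, as one sees by replacing $\psi(\theta,\epsilon)$ with $-\psi(\theta,-\epsilon)$. We can therefore symmetrize a near-maximizer and mix it with a small multiple of the uniform law. This gives a symmetric $\pi$ of full support with $J(\pi)>V_m-\delta$. Let $S\sim\pi$ be independent of $\vartheta$. By symmetry, $\mathbb E\Phi^\#S=0$.

*Step 3: the map $g$.* The variables $\mathbb E[g'(S)\mid O]$, for $g':\mathcal S_q\to\mathbb R^d$, form a finite-dimensional subspace of $\mathsf L^2$. Let $w=\mathbb E[g(S)\mid O]$ be the orthogonal projection of $\psi_{\rm MC}(O)$ onto it. For every $g'$,
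$$\mathbb E\langle g'(S),w\rangle=\mathbb E\langle g'(S),\psi_{\rm MC}(O)\rangle=\mathbb E\langle g'(S),\Phi^\#S\rangle .$$
Thus $\mathbb E[w\mid S]=\Phi^\#S$. Since $w$ is a bounded function of $O$ and $\pi$ has full support, $w$ defines an element of $\mathcal U_q$. It follows that $\operatorname{tr}\Sigma=\mathbb E\|w\|^2\ge J(\pi)$. Finally, $\mathbb Eg(S)=\mathbb Ew=0$, and
$$\mathbb E[(\Phi^\#S)g(S)^{\mathsf T}]=\mathbb E[w\,g(S)^{\mathsf T}]=\mathbb E[ww^{\mathsf T}].\qquad∎$$

For $m=\infty$, (3) holds with $S$ uniform on $\{\pm y_\phi\}$, $O=S$ and $g(S)=w=\Phi^\#S$.

### A.3 Proof of Proposition 3.1

Attainment is part of Lemma A.2. Independence of the locations gives
$$\mathbb E\|\psi_{\rm MC}[y]\|^2=\Big(1-\frac1m\Big)\|\Phi^\#y\|^2+\frac1m\int y(\theta)^2\|\phi(\theta)\|^2d\theta,$$
and $y_\phi$ maximizes both terms. Jensen's inequality gives $V_m\ge\gamma_\phi^2$.

For the remaining bound, take $\psi$ from Lemma A.2, $y\in\mathcal Y$ and $|t|\le1$. Unbiasedness at $ty$ reads
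$$\Big\langle\psi_l,\prod_p\big(1+t\epsilon_py(\theta_p)\big)\Big\rangle=t\langle\phi_l,y\rangle,$$
where the left side is the scalar product for the uniform law on $\Theta^m\times\{\pm1\}^m$. Comparing the coefficients of $t$ and using Cauchy–Schwarz,
$$\langle\phi_l,y\rangle=\Big\langle\psi_l,\sum_p\epsilon_py(\theta_p)\Big\rangle\le\sqrt m\,\|\psi_l\|\,\|y\|.$$
Bounded functions are dense in $\mathsf L^2(\Theta)$, so $\|\phi_l\|^2\le m\|\psi_l\|^2$. Summing over $l$ gives $D_\phi\le mV_m$. ∎

### A.4 Proof of Proposition 3.2

The constant $V_m$ is the same for all orthonormal bases of a given span.

**Item 1.** Suppose, more generally, that the span contains the indicators of a partition $(A_j)$ with measures $p_j>0$. We may take the $\mathbf 1_{A_j}/\sqrt{p_j}$ as the first atoms. Let $E_j$ be the event that some location falls in $A_j$. Its probability is $\bar p_j:=1-(1-p_j)^m$.

Let $y=\sum_j\epsilon_j\mathbf 1_{A_j}$ with independent uniform signs. Outside $E_j$, the observations do not depend on $\epsilon_j$. For any unbiased $\psi$ of finite cost, therefore,
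$$\sqrt{p_j}=\mathbb E\big[\epsilon_j\psi_j[y]\big]=\mathbb E\big[\epsilon_j\psi_j[y]\mathbf 1_{E_j}\big]\le\sqrt{\bar p_j\,\mathbb E\psi_j[y]^2}.$$
Squaring and summing yields
$$V_m\ge\sum_jp_j/\bar p_j. \tag{4}$$

Suppose now that the indicators generate the whole span. Let $\psi_j[y]$ be $\sqrt{p_j}/\bar p_j$ times the value of $y$ at the first location in $A_j$, and zero if there is none. This rule is unbiased and its cost is the right side of (4).

**A control variate rule.** Let $\check y$ be the nearest-neighbour interpolant of the first $m_0<m$ observations, and define
$$\psi[y]:=\Phi^\#\check y+\frac1{m-m_0}\sum_{p>m_0}(y-\check y)(\vartheta_p)\,\phi(\vartheta_p).$$
This rule is linear, and it is unbiased conditionally on the first $m_0$ locations. For a sign function $y$, put $\Delta(y):=1-\|\Phi^\#y\|^2$, the squared distance from $y$ to $\operatorname{Span}(\phi)$. Then
$$\mathbb E\|\psi[y]\|^2\le1-\Delta(y)+\frac{\sup_\theta\|\phi(\theta)\|^2}{m-m_0}\,\mathbb E\|y-\check y\|^2. \tag{5}$$
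By Lemma A.1, $V_m=1$ as soon as the right side is at most one for all sign functions.

**Item 2.** For $m<d$, Proposition 3.1 gives $V_m\ge d/m>1$.

For $m\ge11d$, view $\Theta$ as a circle and note that $\|\phi(\theta)\|^2=d$. Let $y$ be a sign function with complex Fourier coefficients $c_j$. Then $\Delta:=\Delta(y)=\sum_{|j|>F}|c_j|^2$. Set $Q:=\sum_{|j|\le F}j^2|c_j|^2$ and
$$\Omega(u):=\|y(\cdot+u)-y\|^2=4\sum_j\sin^2(\pi ju)|c_j|^2\le4\pi^2u^2Q+4\Delta. \tag{6}$$

Because $y$ takes only the values $\pm1$, we also have $\Omega(u)=2\|y(\cdot+u)-y\|_{\mathsf L^1}$. The triangle inequality then gives $\Omega(5u)\le5\Omega(u)$. Using $\sin(\pi z/2)\ge z$ on $[0,1]$,
$$\frac{4Q}{F^2}\le\Omega\Big(\frac1{2F}\Big)\le5\,\Omega\Big(\frac1{10F}\Big)\le\frac{\pi^2}5\,\frac Q{F^2}+20\Delta .$$
Since $\pi^2<10$, this yields $Q\le10F^2\Delta$.

Take $m_0=5d\ge10F$, with nearest neighbours on the circle. The offset $H$ from a fixed point to its nearest neighbour has a law that does not depend on the point, and $\mathbb P(|H|>u)=(1-2u)^{m_0}$ for $0\le u\le1/2$. Hence
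$$\mathbb EH^2=\frac1{2(m_0+1)(m_0+2)}\le\frac1{200F^2}.$$
By Fubini's theorem and (6),
$$\mathbb E\|y-\check y\|^2=\mathbb E\,\Omega(H)\le(\pi^2/5+4)\Delta\le6\Delta .$$
As $m-m_0\ge6d$, the right side of (5) is at most one.

**Item 3.** If the span contains a nonconstant sign function, it contains the indicators of a partition into two cells. Then (4) gives $V_m>1$ for every finite $m$.

Otherwise, write $\operatorname{Var}(y):=1-(\int y)^2$. We claim that $\Delta(y)\ge c_0\operatorname{Var}(y)$ for all sign functions and some $c_0>0$. If not, there are nonconstant sign functions $y_j$ with $\Delta(y_j)/\operatorname{Var}(y_j)\to0$, and in particular $\Delta(y_j)\to0$. The span is finite-dimensional, so a subsequence converges in $\mathsf L^2$ to a sign function in the span. Up to a change of sign, the limit is $1$.

Along this subsequence, $y_j=1-2\cdot\mathbf 1_{A_j}$ with $|A_j|\to0$. Then $\operatorname{Var}(y_j)\le4|A_j|$, whereas
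$$\Delta(y_j)=4\big(|A_j|-\|\Phi^\#\mathbf 1_{A_j}\|^2\big)\ge4|A_j|\Big(1-|A_j|\sup_\theta\|\phi(\theta)\|^2\Big).$$
This contradicts $\Delta(y_j)/\operatorname{Var}(y_j)\to0$ and proves the claim.

Now take $m_0=1$. Then $\mathbb E\|y-\check y\|^2=2\operatorname{Var}(y)\le2\Delta(y)/c_0$, so the right side of (5) is at most one for $m$ large enough. ∎

## B SUPPORTING RESULTS FOR SECTION C

### B.1 Known inequalities

**Lemma B.1** (Pinelis, 1994). *Let $U_1,\dots,U_N$ be independent centred variables in a separable Hilbert space, with $\|U_i\|\le H$ and $\mathbb E\|U_i\|^2\le\sigma^2$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1N\sum_iU_i\Big\|\le\sigma\sqrt{\frac{2t}N}+\frac{2Ht}{3N}.$$

**Lemma B.2** (Hsu et al., 2012). *Let $Z_1,\dots,Z_n$ be i.i.d. centred self-adjoint operators on a separable Hilbert space, with $Z_i\preceq aI$, $\mathbb EZ_i^2\preceq aI$ and $\operatorname{tr}\mathbb EZ_i^2\le ar$. For $u\ge2.6$, with probability at least $1-re^{-u/2}$,*
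$$\frac1n\sum_iZ_i\preceq\Big(\sqrt{\frac{2au}n}+\frac{au}{3n}\Big)I.$$

The published statement concerns matrices. It extends to operators by applying it to $PZ_iP$ for finite-rank projections $P\uparrow I$, since $(PZ_iP)^2\preceq PZ_i^2P$.

**Lemma B.3** (van Trees; see Gill and Levit, 1995). *Let $\omega\in\mathbb R^p$ have a density $\Pi$ that is Gaussian, or $C^1$ with compact support. Let the likelihood $p_\omega>0$ and the target $a(\omega)\in\mathbb R^p$ be $C^1$ in $\omega$. Suppose that $a$, $\log p_\omega$ and their first derivatives are bounded on the support of $\Pi$. Then every bounded estimator satisfies*
$$\mathbb E\|\widehat a-a(\omega)\|^2\ge\frac{(\mathbb E\operatorname{div}a)^2}{\mathbb E\|\nabla_\omega\log p_\omega\|^2+\mathbb E\|\nabla\log\Pi\|^2}.$$

### B.2 Excess risk reformulation

A function $h_*\in\mathcal H_K$ minimizes $\mathcal R$ if and only if
$$\mathbb E\langle h(X),\Phi^\#Y-Gh_*(X)\rangle=0\quad\text{for all }h\in\mathcal H_K. \tag{7}$$
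With $T:=\mathbb ET_X$, it follows that
$$\mathcal E(h)=\mathbb E\|\Phi(h-h_*)(X)\|^2=\|T^{1/2}(h-h_*)\|^2 .$$
It also follows that $\mathcal R(h_*)+\mathbb E\|\Phi h_*(X)\|^2=\mathbb E\|Y\|^2\le L^2$.

### B.3 A general lower bound

**Lemma B.4.** *Fix $S,g,w,\Sigma$ as in (3). For each $n$, suppose we are given a law $\rho_X$, finitely many $f_j\in\mathcal H_K$, and positive numbers $\sigma_j,r_j,c_j$ such that:*

*(a) $\mathbb E\langle f_i(X),Gf_j(X)\rangle=\mathbf 1\{i=j\}$, and $\mathbb E\langle h(X),(\Sigma-\sigma_jG)f_j(X)\rangle=0$ for all $h\in\mathcal H_K$;*

*(b) $\operatorname{ess\,sup}_x\sum_jr_j(n\sigma_j)^{-1/2}\|f_j(x)\|\to0$;*

*(c) $\|\sum_ja_jf_j\|_{\mathcal H_K}^2\le\sum_jc_ja_j^2$ for all real $(a_j)$, and the numbers $z_j:=c_jL^2\sigma_jr_j^2/n$ satisfy $\limsup_n\sum_jz_j<R^2$ and $\max_jz_j=O(n^{-\varepsilon})$ for some $\varepsilon>0$.*

*Then for every $\delta\in(0,1)$ and all large $n$, the minimax risk over laws with marginal $\rho_X$ is at least*
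$$(1-\delta)\frac{L^2}n\sum_j\frac{\sigma_jr_j^2}{1+r_j^2}-\frac1n .$$

*Proof.* Let the $\zeta_j$ be i.i.d. with a compactly supported $C^1$ density, second moment at most one and Fisher information at most $1/(1-\delta)$. A smooth truncation of the standard Gaussian provides such a density. Put
$$\beta_j:=\frac{r_j\zeta_j}{\sqrt{n\sigma_j}},\qquad f_\beta:=\sum_j\beta_jf_j .$$
By (b), for large $n$ we have $|\langle f_\beta(x),g(y)\rangle|\le\delta$ for all $\beta$ in the support of the prior, all values $y$ of $S$, and $\rho_X$-almost all $x$.

*The model.* Let $\pi$ be the law of $S$. Since $\mathbb Eg(S)=0$, we can define a law $\rho_\beta$ by $X\sim\rho_X$ and
$$\mathbb P_\beta(Y=Ly\mid X=x)=\big(1+\langle f_\beta(x),g(y)\rangle\big)\pi(y).$$
Assumption 5.3 holds. By (3), $\mathbb E_\beta[\Phi^\#Y\mid X]=L\Sigma f_\beta(X)$. By (a) and (7), a risk minimizer is
$$h_\beta=\sum_ja_jf_j,\qquad a_j:=L\sigma_j\beta_j .$$

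Given an estimator $\widehat h$, put $\widehat a_j:=\int\langle\widehat h,Gf_j\rangle\,d\rho_X$. Bessel's inequality gives $\mathcal E(\widehat h)\ge\|\widehat a-a\|^2$. Since $\|a\|\le L$ by Section B.2, we may project $\widehat a$ onto the ball of radius $L$. The inequality is preserved, and now $\|\widehat a-a\|^2\le4L^2$.

*The Bayes risk.* One observation has density $1+\langle f_\beta(X),w\rangle\ge1-\delta$ with respect to its law at $\beta=0$. Under that law, $X$ and $w$ are independent. The Fisher information of one observation for $\beta_j$ is therefore at most
$$\frac{\mathbb E\langle f_j(X),\Sigma f_j(X)\rangle}{1-\delta}=\frac{\sigma_j}{1-\delta}.$$
Applying Lemma B.3 to $\beta_j$, conditionally on the other coordinates,
$$\mathbb E(\widehat a_j-a_j)^2\ge\frac{(1-\delta)L^2\sigma_j^2}{n\sigma_j+n\sigma_j/r_j^2}=(1-\delta)\frac{L^2}n\,\frac{\sigma_jr_j^2}{1+r_j^2}.$$

*The norm constraint.* By (c), $\|h_\beta\|^2\le\sum_jz_j\zeta_j^2$ and $\sum_jz_j^2=O(n^{-\varepsilon})$. Hoeffding's inequality gives $\mathbb P(\|h_\beta\|>R)\le e^{-c'n^\varepsilon}$ for some $c'>0$ and all large $n$. This event contributes at most $4L^2e^{-c'n^\varepsilon}\le1/n$ to the Bayes risk. Outside it, $\rho_\beta$ satisfies Assumption 5.2. ∎

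## C PROOFS FOR SECTION 5

Put $b:=\kappa C_\phi^2$, so that $0\preceq T_x\preceq bI$. Let $\xi_i:=K_{x_i}(\nu_i-Gh_*(x_i))$. These variables are i.i.d., and they are centred by unbiasedness and (7). With $A_n:=\sum_{i\le n}T_{x_i}$ and $\Lambda:=n\lambda$, the error $e:=\widehat h^\lambda_\psi-h_*$ solves
$$(A_n+\Lambda I)\,e=\sum_{i\le n}\xi_i-\Lambda h_*. \tag{8}$$

### C.1 Proof of Proposition 5.1

We first show that $\mathbb E\|\xi_1\|^2\le v:=\kappa L^2V$. If $K$ is stable, (7) applies to $h=Gh_*$ and gives
$$\mathbb E\|\nu_1-Gh_*(x_1)\|^2=\mathbb E\|\nu_1\|^2-\mathbb E\|Gh_*(x_1)\|^2\le L^2V(\psi).$$
For an arbitrary kernel and $\psi=\psi_{\rm MC}$, the left side equals
$$\mathbb E\|\nu_1-\Phi^\#y_1\|^2+\mathbb E\|\Phi^\#(y_1-\Phi h_*(x_1))\|^2\le\frac{L^2D_\phi}m+C_\phi^2\,\mathcal R(h_*)\le L^2W_m .$$
In both cases the claim follows from $\|K_x\|^2\le\kappa$. Note that $\Lambda^2R^2=nv$.

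Add an independent observation with index $n+1$. Let $e_+$ solve (8) with $n+1$ observations and the same $\Lambda$. By exchangeability and the inequality $z/(z+\Lambda)^2\le1/(4\Lambda)$ for $z\ge0$,
$$\mathbb E\|T_{x_{n+1}}^{1/2}e_+\|^2=\frac{\mathbb E\langle e_+,A_{n+1}e_+\rangle}{n+1}\le\frac{\mathbb E\|\sum_{i\le n+1}\xi_i-\Lambda h_*\|^2}{4\Lambda(n+1)}\le\frac{(n+1)v+\Lambda^2R^2}{4\Lambda(n+1)}\le\frac v{2\Lambda}.$$

Subtracting the equations for $e$ and $e_+$ gives $(A_n+\Lambda I)(e-e_+)=T_{x_{n+1}}e_+-\xi_{n+1}$. Consequently,
$$\|T_{x_{n+1}}^{1/2}e\|\le\Big(1+\frac b\Lambda\Big)\|T_{x_{n+1}}^{1/2}e_+\|+\frac{\sqrt b}\Lambda\|\xi_{n+1}\|.$$
The second moment of the left side is $\mathbb E\,\mathcal E(\widehat h_\psi^\lambda)$. Since $\tau=b/\Lambda$, Minkowski's inequality yields
$$\sqrt{\mathbb E\,\mathcal E(\widehat h_\psi^\lambda)}\le\big(1+\tau+\sqrt{2\tau}\big)\sqrt{\frac v{2\Lambda}} .$$
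Finally, $v/(2\Lambda)=\frac{LR}2\sqrt{\kappa V/n}$. ∎

### C.2 Proof of Proposition 5.2

Write $\bar\xi:=\frac1n\sum_i\xi_i=\frac1n\sum_iU_i+\frac1{nm}\sum_{i,p}U_{ip}$, where
$$U_i:=K_{x_i}\Phi^\#\big(y_i-\Phi h_*(x_i)\big),\qquad U_{ip}:=K_{x_i}\big(y_i(\theta_{ip})\phi(\theta_{ip})-\Phi^\#y_i\big).$$
Lemma B.1 applies to the $U_i$ with $\sigma^2=bL^2$ and $H=\sqrt bL+bR$. Conditionally on the pairs $(x_i,y_i)$, it applies to the $nm$ variables $U_{ip}$ with $\sigma^2=\kappa L^2D_\phi$ and $H=2LM\sqrt{\kappa d}$. Hence, with probability at least $1-4e^{-t}$,
$$\|\bar\xi\|\le2L\sqrt{\frac{\kappa W_mt}n}+\frac{2t}{3n}\Big(\sqrt bL+bR+\frac{2LM\sqrt{\kappa d}}m\Big)\le\lambda R .$$

Next put $T_\lambda:=T+\lambda I$ and $Z_i:=T_\lambda^{-1/2}(T-T_{x_i})T_\lambda^{-1/2}$. Then $Z_i\preceq(b/\lambda)I$ and
$$\mathbb EZ_i^2\preceq\mathbb E\big(T_\lambda^{-1/2}T_{x_i}T_\lambda^{-1/2}\big)^2\preceq\frac b\lambda\,TT_\lambda^{-1},\qquad\operatorname{tr}(TT_\lambda^{-1})\le\frac{db}\lambda\le dn .$$
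Apply Lemma B.2 with $a=b/\lambda$, $r=dn$ and $u=2(t+\log(dn))$. The choice of $\lambda$ gives $au/n\le1/10$. So with probability at least $1-e^{-t}$ we have $\frac1n\sum_iZ_i\preceq I/2$, that is, $T_\lambda\preceq2(A_n/n+\lambda I)$.

On the intersection of the two events, (8) gives
$$\mathcal E(\widehat h^\lambda_{\rm MC})\le2\big\langle e,(A_n/n+\lambda I)e\big\rangle\le\frac2\lambda\|\bar\xi-\lambda h_*\|^2\le8\lambda R^2.\qquad∎$$

### C.3 Proof of Proposition 5.3

The upper bound is Proposition 5.1 with an optimal rule. It is uniform in $K$.

For the lower bound, fix a small $\delta>0$, take $\Sigma$ from (3), and set
$$N:=\Big\lfloor(1-\delta)\frac RL\sqrt{\frac{\kappa n}{\operatorname{tr}\Sigma}}\Big\rfloor .$$
We apply Lemma B.4 with all $r_j=1$ and all $c_j=N/((1-\delta)\kappa)$.

**Orthonormal dictionary and localizing kernel.** Let $\rho_X$ be uniform on $N$ points whose Gram matrix is $\succeq(1-\delta)\kappa I$. Let $\chi_j\in\mathcal H_k$ be the minimum-norm function equal to one at the $j$-th point and zero at the others. Let $(u_l)$ be orthonormal eigenvectors of $\Sigma$ associated with its positive eigenvalues $\sigma_l$. Put $f_{lj}:=\sqrt N\chi_ju_l$ and $\sigma_{lj}:=\sigma_l$. Condition (a) holds because $G=I$. The norm bound in (c) follows from the bound on the Gram matrix.

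**General dictionary.** Let $(u_l)$ be an orthonormal eigenbasis of $G$, with eigenvalues $\mu_l$. Take $\mathcal X=(\mathbb Z\setminus\{0\})^d$. With $\chi_j(z):=\mathbf 1\{z=j\}-\mathbf 1\{z=-j\}$, define
$$K(x,x'):=\kappa\sum_{l\le d}\sum_{j\ge1}\chi_j(x_l)\chi_j(x'_l)\,u_lu_l^{\mathsf T}.$$
Then $K(x,x)=\kappa I$, and the functions $x\mapsto\sqrt\kappa\,\chi_j(x_l)u_l$ form an orthonormal basis of $\mathcal H_K$. Multiplication by $G$ is diagonal and bounded in this basis, so $K$ is stable.

Let the coordinates $X_l$ be independent and uniform on $\{\pm1,\dots,\pm N_l\}$, where $N_l:=\max(1,\lfloor N\mu_l\rfloor)$. Put $\Sigma_{ll}:=u_l^{\mathsf T}\Sigma u_l$. If $\mu_l=0$, then $\Phi u_l=0$, so $\Sigma_{ll}=0$ by (3). For each $l$ with $\Sigma_{ll}>0$ and each $j\le N_l$, set
$$f_{lj}(x):=\sqrt{N_l/\mu_l}\;\chi_j(x_l)\,u_l,\qquad\sigma_{lj}:=\Sigma_{ll}/\mu_l .$$

The first part of (a) is immediate. Every $h\in\mathcal H_K$ has the form $\sum_lh_l(x_l)u_l$ with $h_l$ odd. By independence and symmetry of the coordinates,
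$$\mathbb E\langle h,\Sigma f_{lj}\rangle=\Sigma_{ll}\sqrt{N_l/\mu_l}\;\mathbb E[h_l(X_l)\chi_j(X_l)]=\sigma_{lj}\,\mathbb E\langle h,Gf_{lj}\rangle,$$
which is the second part of (a). The $f_{lj}$ are orthogonal in $\mathcal H_K$, with squared norms $N_l/(\kappa\mu_l)\le N/\kappa$ for large $n$. This gives the norm bound in (c).

**Conclusion in both cases.** At each point of the support of $\rho_X$, at most $d$ of the $f_{lj}$ are nonzero, and each has norm at most $\sqrt N$. Since $N/n\to0$, condition (b) holds. Moreover $\sum\sigma_{lj}\sim N\operatorname{tr}\Sigma$, so $\sum z_{lj}\to(1-\delta)R^2$, and $\max z_{lj}=O(n^{-1/2})$. Lemma B.4 gives
$$\liminf_n\sqrt n\,\mathcal M_{n,m}(K)\ge(1-\delta)^2\,\frac{LR}2\sqrt{\kappa(V_m-\delta)}.$$
Letting $\delta\to0$ completes the proof. ∎

### C.4 Proof of Proposition 5.4

The upper bound is the first case of Proposition 5.1.

For the lower bound, write $V:=V(\psi_{\rm MC})$, $N:=\lceil\frac RL\sqrt{\kappa n/V}\rceil$ and $a:=\kappa R^2/N$. Let $X$ be uniform on $\{1,\dots,N\}$. Let $Y\in\{\pm Ly_\phi\}$ be independent of $X$, with $\|\mathbb E\Phi^\#Y\|^2=a$. This is possible for large $n$, and Assumption 5.2 holds because $Na/\kappa=R^2$. The total variance of $\nu_i$ is $\sigma^2:=L^2V-a$.

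Let $n_x$ be the number of inputs equal to $x$. Then $\widehat h^\lambda_{\rm MC}(x)=c_x\sum_{i:x_i=x}\nu_i$ with $c_x=\kappa/(\kappa n_x+n\lambda)$. Given the inputs, its mean squared error at $x$ is
$$(1-c_xn_x)^2a+c_x^2n_x\sigma^2\ge\frac{a\sigma^2}{n_xa+\sigma^2},$$
as one sees by minimizing over $c_x$. By Jensen's inequality, for every $\lambda$,
$$\mathbb E\,\mathcal E(\widehat h^\lambda_{\rm MC})\ge\frac{a\sigma^2}{na/N+\sigma^2}.$$
Both $na/N$ and $\sigma^2$ tend to $L^2V$. The right side is thus asymptotic to $a/2\sim\frac{LR}2\sqrt{\kappa V/n}$. ∎

### C.5 Proof of Proposition 5.5

**Upper bound.** The estimator $0$ has excess risk at most $\min(L^2,\kappa R^2)$. If the third term of $\Gamma$ is the smallest, then $R\sqrt{\kappa W_m/n}\le L$, which implies $\tau\le1$. Proposition 5.1 then gives the bound $\frac12(2+\sqrt2)^2\,\Gamma\le6\Gamma$.

**Lower bound.** Set
$$n_*:=n\min(1,m/d),\quad r^2:=\frac{\kappa R^2}{2L^2},\quad t^2:=\min\Big(\frac14,\ r^2,\ \frac r{\sqrt{n_*}}\Big),\quad N:=\lfloor r^2/t^2\rfloor .$$
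Then $N\ge r^2/(2t^2)$, so $t^2n_*/N\le2$. Also $L^2t^2\ge\Gamma/4$.

Let $X$ be uniform on $N$ points with Gram matrix $\succeq\kappa I/2$. Suppose that $a_x:=\mathbb E[\Phi^\#Y\mid X=x]$ has norm at most $Lt$ at each point. The minimum-norm interpolant of the $a_x$ then minimizes the risk, and its squared norm is at most $2NL^2t^2/\kappa\le R^2$. Moreover,
$$\mathcal E(\widehat h)=\frac1N\sum_x\|\widehat h(x)-a_x\|^2 .$$
We may assume $\|\widehat h(x)\|\le L$ at these points.

*Case $m\le d$.* Draw independent $\omega_x\sim\mathcal N(0,I_d)$ and put
$$f_x(\theta):=t\sin\big(\langle\omega_x,\phi(\theta)\rangle/\sqrt{Bd}\big).$$
Given $X=x$, let $Y=LS_q^{f_x}$, as defined in Section A.1. These laws satisfy the assumptions.

As $q\to\infty$, (2) and Scheffé's lemma show that the joint law of the parameters and the data converges in total variation. In the limit experiment, the observed values lie in $\{\pm L\}$ and are conditionally independent, with means $Lf_x(\theta_{ip})$. The targets converge boundedly to $a_x=L\Phi^\#f_x$. Since the loss is bounded, the Bayes risks converge uniformly over estimators. It is therefore enough to bound the Bayes risk of the limit experiment.

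In that experiment,
$$\mathbb E\operatorname{div}_{\omega_x}a_x=\frac{Lt}{\sqrt{Bd}}\int\|\phi(\theta)\|^2e^{-\|\phi(\theta)\|^2/(2Bd)}d\theta\ge Lt\sqrt{\frac d{eB}} .$$
Each value observed at input $x$ contributes $\|\nabla_{\omega_x}f_x\|^2/(1-f_x^2)\le\frac43t^2$ to the trace of the Fisher information. The expected number of such values is $nm/N$. Lemma B.3, applied conditionally on the other $\omega_{x'}$, gives
$$\mathbb E\|\widehat h(x)-a_x\|^2\ge\frac{L^2t^2}{eB\,(1+\frac43t^2n_*/N)}\ge\frac{3L^2t^2}{11eB}.$$

*Case $m>d$.* Draw independent $\omega_x\sim\mathcal N(0,1)$. Given $X=x$, let $Y=\pm Ly_\phi$ with probabilities $(1\pm t\sin\omega_x)/2$. Then $a_x=Lt\sin(\omega_x)\,\Phi^\#y_\phi$. Even with full observation, Lemma B.3 applied to the component along $\Phi^\#y_\phi$ gives
$$\mathbb E\|\widehat h(x)-a_x\|^2\ge\frac{\gamma_\phi^2L^2t^2}{e\,(1+\frac43t^2n/N)}\ge\frac{3\gamma_\phi^2L^2t^2}{11e}.$$
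It remains to bound $\gamma_\phi$ from below. For $\omega\sim\mathcal N(0,I_d)$,
$$\gamma_\phi\sqrt d\ge\mathbb E\|\Phi\omega\|_{\mathsf L^1}=\sqrt{\frac2\pi}\int\|\phi(\theta)\|\,d\theta\ge\sqrt{\frac{2d}{\pi B}} .$$
Thus $\gamma_\phi^2\ge2/(\pi B)$, and both cases give the bound $c\,\Gamma/B$. ∎

### C.6 Proof of Proposition 5.6

Here $\mathcal H_K$ consists of the functions $\sum_ja_je_j$ with $a_j\in\mathbb R^d$ and finite squared norm $\sum_jj^{2s}\|a_j\|^2$. Put $c_s:=s/((s+1)(2s+1))$.

**Upper bound.** Use an optimal rule and set $\widehat a_j:=\frac1n\sum_ie_j(x_i)\nu_i$. By (7), its mean is the coefficient $a_j$ of $h_*$. Its total variance is at most $v:=L^2V_m/n$.

Define $N$ by $c_svN^{2s+1}=R^2$ and take $\widehat h:=\sum_j(1-(j/N)^s)_+\,\widehat a_je_j$. Then
$$\mathbb E\,\mathcal E(\widehat h)\le R^2N^{-2s}+vN\int_0^1(1-z^s)^2dz=(1+2s)\,c_s\,vN=\frac s{s+1}\,vN .$$
This equals the stated expression.

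**Lower bound.** Take $\Sigma$ from (3), with positive eigenvalues $\sigma_l$ and orthonormal eigenvectors $u_l$. Put $v:=L^2\operatorname{tr}\Sigma/n$ and define $N$ by $c_svN^{2s+1}=(1-\delta)R^2$. For $j<N$, use
$$f_{lj}:=e_ju_l,\qquad\sigma_{lj}:=\sigma_l,\qquad r_{lj}^2:=(N/j)^s-1,\qquad c_{lj}:=j^{2s}.$$

Condition (a) of Lemma B.4 is immediate. The quantity in (b) is $O(n^{-1/2}N^{\max(1,s/2)}\log N)$. It tends to zero because $\sqrt n\asymp N^{s+1/2}$ and $s>1/2$. For (c),
$$\sum z_{lj}=v\sum_{j<N}(N^sj^s-j^{2s})\to(1-\delta)R^2,\qquad\max z_{lj}=O(1/N).$$

Lemma B.4 therefore bounds the minimax risk from below by
$$(1-\delta)\,v\sum_{j<N}\big(1-(j/N)^s\big)-\frac1n\sim(1-\delta)\frac s{s+1}\,vN .$$
Since $\operatorname{tr}\Sigma\ge V_m-\delta$, letting $\delta\to0$ matches the upper bound. ∎
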